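# Ranking Committees by Conflict: A Young-Type Theorem for Pairs of Voters

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflictual voting rules look for the candidates over which voters disagree most. They cannot satisfy reinforcement, the axiom behind the classical characterizations of voting rules. We introduce *pairwise reinforcement*: if voters meet in groups so that every two of them meet exactly once, then a comparison shared by all groups holds for the whole electorate. We study rules that rank the committees of size $k$ out of $m$ candidates. For $2\le k\le m-2$, we prove that anonymity, neutrality, continuity, conflict consistency, and pairwise reinforcement characterize the rules that add up conflict scores over pairs of voters. For $k=2$ and $m\ge5$, adding matching domination leaves exactly the scores given by an increasing function of the two voters' rank distances. Adding balance preference instead singles out the MaxNash rule.

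## 1 Introduction

An assembly with little time for debate has good reason to spend it on the issues that divide its members. Given the members' rankings of the issues, the organizers need a rule that says which sets of issues are more divisive than others.

Delemazure et al. (2024) cast this task as a committee election. They proposed several axioms and four kinds of *conflictual rules* for committees of size two: MaxSum, MaxNash, MaxSwap, and MaxPolar. Their axioms separate these rules from one another, but come with no characterization. It has therefore remained unclear whether any of the formulas is forced by principle. They also left open how to extend the rules and axioms to larger committees.

For the traditional goals of an election, such questions are answered with *reinforcement*, which says that a verdict shared by two electorates is also the verdict of their union. With mild side conditions, it characterizes scoring rules (Smith, 1973; Young, 1975; Myerson, 1995) and, among rules that rank committees, committee scoring rules (Skowron et al., 2019). Combined with a cancellation axiom, it leads to the Borda rule (Young, 1974). This route is closed for conflict. Two groups can each be unanimous on an issue and bitterly oppose each other, because a partition of the voters hides the disagreements between its parts.

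Our remedy is easiest to see in the assembly. Suppose that its members talk at tables over several sessions, and that every two members share a table exactly once. Now no disagreement is hidden, and none is heard twice. If every table finds one set of issues at least as divisive as another, the assembly should agree. We call this requirement *pairwise reinforcement*. It mentions no scores, yet we show that it does for conflict what reinforcement does for ordinary elections.

Sums over pairs of individuals are familiar in the study of polarization, where Esteban and Ray (1994) take this form as their starting point. For ranked preferences, there are axiomatic studies of numerical indices of a whole profile (Alcalde-Unzu and Vorsatz, 2013; Hashemi and Endriss, 2014; Can et al., 2015). Colley et al. (2023) study the divisiveness of single candidates, for which Endriss (2026) proves impossibility results. Ouaguenouni et al. (2026) ask what must be elicited to compute such measures, including the scores of the conflictual rules. In decision theory, Chew et al. (1991) obtain quadratic utility from a different principle, mixture symmetry of a preference over lotteries. We know of no earlier characterization of a conflictual rule, and of no earlier derivation of a sum over pairs of voters from a reinforcement axiom.

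| | MaxSum | MaxNash | MaxPolar | MaxSwap |
|---|:-:|:-:|:-:|:-:|
| Conflict Consistency | ✓ | ✓ | ✓ | ✓ |
| Matching Domination | ✓ | ✓ | ✓ | ✗ |
| Balance Preference | ✗ | ✓ | ✗ | ✓ |
| Reinforcement | ✗ | ✗ | ✗ | ✗ |
| Pairwise Reinforcement | ✓ | ✓ | ✗ | ✗ |

*Table 1: The four rules and the axioms. The first three rows follow from the analysis of Delemazure et al. (2024).*

**Our Contributions.** Like Skowron et al. (2019), we consider rules that rank all committees. After introducing pairwise reinforcement (Section 3 and Table 1), we prove our main result in Section 4. For $m$ candidates and every committee size $2\le k\le m-2$, an anonymous, neutral, continuous, and conflict consistent rule satisfies pairwise reinforcement exactly if it adds up scores over pairs of voters. The core of the proof is a representation theorem for quadratic forms that applies to any finite set of ballots.

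In Section 5 we look inside this class for $k=2$ and $m\ge5$. We describe all of its rules that satisfy matching domination, and we show that MaxNash is the only one that satisfies balance preference. In Section 6 we consider larger committees in which every two members must be in conflict. We determine exactly how many voters a reinforcement axiom must then bring together, which is $\lfloor k^2/4\rfloor$ for $4\le k<m$.

## 2 Preliminaries

Let $C$ be a set of $m$ candidates and let $X$ be the set of rankings of $C$. For $x\in X$, we write $x(a)$ for the position of $a$, and $x(ab)=x(b)-x(a)$ for the signed *distance* from $a$ to $b$. A *profile* $P$ assigns a ranking to each voter of a finite nonempty set $V$, taken from an infinite supply. We use the same symbol for a voter and her ranking. The profile $nP+Q$ consists of $n$ copies of $P$ and one copy of $Q$, on disjoint sets of voters.

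A *committee* is a set of $k$ candidates, where $2\le k<m$ is fixed. A *rule* maps each profile $P$ to a weak order $\succeq_P$ on committees. We read $A\succeq_P B$ as "$A$ is at least as conflictual as $B$." Two rankings *disagree on* a committee if they order its members differently. A committee is *conflicting* in $P$ if some two voters disagree on it.

A rule is *anonymous* if it ignores the names of the voters. It is *neutral* if permuting the candidates permutes its output accordingly. It is *continuous* if $A\succ_P B$ implies, for every $Q$, that $A\succ_{nP+Q}B$ for all large $n$.

Let $n_{ab}$ be the number of voters who prefer $a$ to $b$, and let $D_{ab}$ be the sum of $v(ab)$ over these voters. The rules of Delemazure et al. (2024) rank the pairs $\{a,b\}$ by the following scores, where $\gamma>0$ is a parameter:

$$
\begin{aligned}
&\text{MaxSum: } n_{ba}D_{ab}+n_{ab}D_{ba}, &&\text{MaxNash: } D_{ab}D_{ba},\\
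&\text{MaxSwap: } \min(D_{ab},D_{ba}), &&\text{MaxPolar: } \min(n_{ab},n_{ba})\,(D_{ab}+D_{ba})^\gamma .
\end{aligned}
$$

All of them are anonymous, neutral, and continuous.

## 3 Axioms for Conflictual Rules

We first recall the axiom that makes a rule conflictual. We then show that it excludes reinforcement, and introduce our replacement.

### 3.1 The Fundamental Axiom

The following is the ranking version of an axiom of Delemazure et al. (2024), stated for every committee size.

**Definition 1 (Conflict Consistency).** A rule is *conflict consistent* if it ranks every conflicting committee strictly above every non-conflicting one.

We will use two facts about distinct committees $A$ and $B$.

- **(F1)** For each ranking $x$, some ranking disagrees with $x$ on $A$ but not on $B$. To get it, move a candidate of $A\setminus B$ past another member of $A$.
- **(F2)** There are rankings $x_1,\dots,x_4$ such that the pairs $x_1,x_2$ and $x_3,x_4$ disagree on $A$ but not on $B$, while the pairs $x_1,x_3$ and $x_2,x_4$ disagree on $B$ but not on $A$. To get them, take $a\in A\setminus B$ and $b\in B\setminus A$, and fix an order of the other candidates. Put each of $a,b$ either above or below all of those.

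**Lemma 1.** *A continuous and conflict consistent rule ties all non-conflicting committees.*

*Proof.* Suppose that $A$ and $B$ are non-conflicting and $B\succ_P A$. By (F1), there is a one-voter profile $Q$ such that $A$ is conflicting in $nP+Q$ and $B$ is not. Then $A\succ_{nP+Q}B$ for all $n$, contrary to continuity. ∎

### 3.2 Relation to Reinforcement

A rule satisfies *reinforcement* if $A\succeq_P B$ and $A\succeq_Q B$ imply $A\succeq_{P+Q}B$, with a strict conclusion whenever one of the premises is strict.

**Proposition 1.** *Reinforcement and conflict consistency are incompatible.*

*Proof.* Take four voters with the rankings from (F2). Splitting them into $\{x_1,x_2\}$ and $\{x_3,x_4\}$ gives $A\succ B$. Splitting them into $\{x_1,x_3\}$ and $\{x_2,x_4\}$ gives $B\succ A$. ∎

### 3.3 Pairwise Reinforcement

Let $V$ contain at least two voters. A *schedule* for $V$ is a family of subsets of size at least two, called *tables*, such that every two voters are together at exactly one table. In combinatorics this is called a pairwise balanced design. For instance, the Fano plane seats seven voters at seven tables of three. The family of all two-element subsets is always a schedule.

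**Definition 2 (Pairwise Reinforcement).** A rule satisfies *pairwise reinforcement* if the following holds for every profile $P$, every schedule for its voters, and all committees $A,B$. If $A\succeq B$ in the restriction of $P$ to each table, then $A\succeq_P B$. If, in addition, $A\succ B$ at some table, then $A\succ_P B$.

**Example 1.** Two voters report $a\succ b\succ c\succ e\succ d$, and a third reports $b\succ e\succ a\succ d\succ c$. The distances are $(1,1,-2)$ for $\{a,b\}$ and $(2,2,-1)$ for $\{c,d\}$. At each two-voter table, all four rules tie these pairs. MaxSum and MaxNash also tie them in the whole profile. However, MaxSwap prefers $\{a,b\}$ and MaxPolar prefers $\{c,d\}$, so these two rules fail pairwise reinforcement.

## 4 Conflict Scoring Rules

Under an ordinary scoring rule, each voter awards points. Under the following rules, points are awarded by pairs of voters. The proofs for this section and the next are in Appendix A.

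**Definition 3 (Conflict Scoring Rule).** A *conflict scoring function* assigns a number $h_W(x,y)=h_W(y,x)\ge0$ to each committee $W$ and all rankings $x,y$, so that

1. $h_W(x,y)>0$ exactly if $x$ and $y$ disagree on $W$, and
2. $h_{\sigma W}(\sigma x,\sigma y)=h_W(x,y)$ for each permutation $\sigma$ of $C$.

Its *conflict scoring rule* ranks the committees by $\sum_{\{v,v'\}\subseteq V}h_W(v,v')$.

For voters who disagree on $\{a,b\}$, MaxSum uses the score $|v(ab)|+|v'(ab)|$, and MaxNash uses $|v(ab)|\cdot|v'(ab)|$.

**Theorem 1.** *Let $2\le k\le m-2$. A rule satisfies anonymity, neutrality, continuity, conflict consistency, and pairwise reinforcement if and only if it is a conflict scoring rule.*

The main step concerns the comparison of two fixed committees, and it does not use the fact that ballots are rankings. For a finite set $X$ of ballots, identify an anonymous profile with its vector $p\in\mathbb N^X\setminus\{0\}$ of ballot counts. Let $e_x$ denote a single voter with ballot $x$. An *edge* $xy$ is a set of two distinct ballots, and $E$ is the set of edges. Given a sign function $s$ on profiles, the sign of the edge $xy$ is $s(e_x+e_y)$.

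**Theorem 2.** *Let $X$ be finite, and let $s\colon\mathbb N^X\setminus\{0\}\to\{-1,0,1\}$ satisfy the following conditions.*

- **(S1)** *If all voters of $p$ have the same ballot, then $s(p)=0$.*
- **(S2)** *If $s\ge0$ at all tables of a schedule for $p$, then $s(p)\ge0$. If, in addition, $s=1$ at some table, then $s(p)=1$. The same holds for $-s$.*
- **(S3)** *If $s(p)\ne0$, then for each $r$ we have $s(np+r)=s(p)$ for all large $n$.*
- **(S4)** *Each ballot lies on a positive edge and on a negative edge. Moreover, there are ballots $x_1,\dots,x_4$ with $x_1x_2$, $x_3x_4$ positive and $x_1x_3$, $x_2x_4$ negative.*

*Then $s$ is the sign of a quadratic form $q(p)=\sum_{xy\in E}q(x,y)\,p_xp_y$, which is unique up to a positive factor.*

Young's argument does not carry over directly. Ordinary reinforcement makes the positive and the negative profiles into disjoint convex sets, which a hyperplane separates. Here the relevant vectors are $(p_xp_y)_{xy\in E}$. They lie on a curved set of dimension $\#X$ in a space of dimension $\binom{\#X}{2}$, and the axiom applies only when the tables fit together into one electorate. The two convex hulls could therefore overlap elsewhere.

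We exclude this in two steps. First, a construction of designs and a Diophantine approximation show that the sign is locally constant in the interior of either hull. Second, we find a segment of profiles along which the sign changes and near which the two hulls cover the whole space. Together these facts force a common supporting hyperplane.

To obtain Theorem 1, we use transitivity to write all the resulting forms as differences of scores. The same proof applies to the divisiveness of single candidates.

**Corollary 1.** *Let $m\ge6$ and consider rules that rank single candidates. Say that two rankings disagree on a candidate if they put it in different positions. With this convention, the equivalence of Theorem 1 also holds for $k=1$.*

In that setting, conflict consistency is a ranking version of the position unanimity of Endriss (2026). Rank variance is one of the characterized rules.

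## 5 Pairs of Candidates

A conflict scoring function may depend on the two rankings in an intricate way. For $k=2$, either of two further axioms of Delemazure et al. (2024) removes most of this freedom. We again state their ranking versions.

**Definition 4 (Matching Domination).** Let $\{a,b\}$ and $\{c,d\}$ be conflicting. The first pair *dominates* the second if there is a bijection $f\colon V\to V$ such that, for every $v$, the distances $v(ab)$ and $f(v)(cd)$ have the same sign and $|v(ab)|\ge|f(v)(cd)|$, with at least one strict inequality. A rule satisfies *matching domination* if it ranks each pair strictly above the pairs it dominates.

**Definition 5 (Balance Preference).** A rule satisfies *balance preference* if $\{a,b\}\succ_P\{c,d\}$ whenever the multisets of values $|v(ab)|$ and $|v(cd)|$ coincide and $|\sum_v v(ab)|<|\sum_v v(cd)|$.

Let $g\colon\{1,\dots,m-1\}^2\to\mathbb R_{>0}$ be symmetric. The rule *Max-$g$* is the conflict scoring rule in which voters $v,v'$ who disagree on $\{a,b\}$ give this pair $g(|v(ab)|,|v'(ab)|)$ points.

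**Theorem 3.** *Let $k=2$ and $m\ge5$. A rule satisfies the five axioms of Theorem 1 and matching domination if and only if it is Max-$g$ for a function $g$ that is strictly increasing in each argument.*

**Theorem 4.** *Let $k=2$ and $m\ge5$. MaxNash is the only rule that satisfies the five axioms of Theorem 1 and balance preference.*

Neither theorem assumes that a pair is judged by its distances alone, or that reversing all votes preserves the outcome. Both properties follow. Balance preference thus plays the role for MaxNash that cancellation plays for the Borda rule. Pairwise reinforcement cannot be dropped from these theorems, as MaxPolar and MaxSwap show.

**Remark 1.** Theorem 4 needs the axioms to constrain the whole ranking, and not only the winners. Consider the rule that selects the pairs maximizing

$$
D_{ab}D_{ba}-m^{-4}\sum_{\{v,v'\}\subseteq V}\bigl(|v(ab)|-|v'(ab)|\bigr)^2 .
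$$

This score is a neutral sum over pairs of voters that vanishes on identical votes. So the rule satisfies the winner versions of anonymity, neutrality, continuity, and pairwise reinforcement. It respects balance preference, because the penalty depends only on absolute distances. If $d>0$ pairs of voters have different rankings, then some MaxNash score exceeds $2d/m^2$, while every penalty is at most $d/m^2$. Hence only conflicting pairs win.

Yet the rule differs from MaxNash. Take seven votes that begin with $ab$ or $ba$, split $3:4$. They continue with $cde$ or $dec$, split $6:1$, and end in the same way. MaxNash ties $\{a,b\}$, $\{c,d\}$, and $\{c,e\}$ at the top, whereas this rule selects only $\{a,b\}$.

## 6 Larger Committees

Theorem 1 admits many rules for $k>2$. For example, one can add up the MaxNash scores of all pairs inside a committee. Delemazure et al. (2024) suggest taking the smallest pair score instead. That rule has a stronger property. Call a committee *fully conflicting* if every pair of its members is conflicting.

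**Definition 6 (Strong Conflict Consistency).** A rule is *strongly conflict consistent* if it ranks the fully conflicting committees strictly above all other committees, and ties all of the others.

For $t\ge1$, define *$t$-wise reinforcement* as in Definition 2, for profiles and tables with at least $t$ voters, where every $t$ voters are together at exactly one table.

**Proposition 2.** *Let $3\le k<m$. Put $r(3)=3$ and $r(k)=\lfloor k^2/4\rfloor$ for $k\ge4$. Some rule satisfies strong conflict consistency and $t$-wise reinforcement if and only if $t\ge r(k)$.*

*Proof.* A *realizer* is a set of rankings of $k$ candidates in which every pair is conflicting. For $k\ge4$, the largest size of an inclusion-minimal realizer is $\lfloor k^2/4\rfloor$ (Maurer and Rabinovitch, 1977). For $k=3$ it is $3$. Indeed, the Condorcet cycle is minimal. Conversely, in a minimal realizer of size at least three, each ranking is the sole dissenter on some pair, and no pair has two sole dissenters.

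Let $t<r(k)$. Take a minimal realizer of size $r(k)$ on a committee $W$, and append the other candidates in a fixed order. Then $W$ is the only fully conflicting committee. In each set of $t$ voters, no committee is fully conflicting. Using all these sets as tables, we conclude that all committees tie, a contradiction.

Let $t\ge r(k)$. Score each committee by the number of sets of $\min(t,\#V)$ voters in which it is fully conflicting. This score is positive exactly for the fully conflicting committees, and it is additive over tables. ∎

The rule in the last paragraph is anonymous and neutral, but we do not claim that it is continuous. The lower bound shows that the smallest-pair-score rule fails pairwise reinforcement whenever $3\le k<m$.

## 7 Conclusions and Future Work

Conflictual rules that rank committees admit a theory parallel to that of scoring rules, once partitions of the electorate are replaced by schedules. For $2\le k\le m-2$ our axioms force a sum over pairs of voters. For pairs among at least five candidates, balance preference then forces MaxNash.

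We leave open the case $k=m-1$, as well as rules that output only winners, where Remark 1 shows that a characterization of MaxNash needs further axioms. It would also be useful to find an axiom that singles out one conflict scoring rule for $k>2$, and an analogue of Theorem 2 for $t$-wise reinforcement.

# Appendix

## A Missing Proofs

### A.1 Proof of Theorem 2

We call $p$ *positive* if $s(p)=1$ and *negative* if $s(p)=-1$. The assumptions are invariant under replacing $s$ by $-s$, so each statement below has a mirror image.

The first lemma trades repeated meetings for clones of voters. The idea of doing so by linear algebra over a finite field goes back to Wilson (1974). We give a self-contained version.

**Lemma 2.** *We have $s(jp)=s(p)$ for all integers $j\ge1$. Moreover, (S2) holds for every family of tables, with repetitions allowed, in which every two voters meet exactly $\lambda\ge1$ times.*

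*Proof.* For one voter, the first claim follows from (S1). Let $p$ have $n\ge2$ voters, and identify them with distinct elements of a finite field $\mathbb F$. Replace each voter $v$ by the clones $\{v\}\times\mathbb F$. These clone sets, together with the tables $\{(v,\alpha v+\beta):v\in V\}$ for $\alpha,\beta\in\mathbb F$, form a schedule. Hence $s(\#\mathbb F\cdot p)=s(p)$. For a prime $j$ and $j^e\ge jn$, we get $s(jp)=s(j^{e+1}p)=s(p)$. Factoring $j$ gives the first claim.

For the second claim we use induction on $\lambda$, starting from (S2). Let $\pi$ be a prime factor of $\lambda$, and order the voters. For all $v<v'$, label the $\lambda$ tables $T$ containing both by values $c_T(v,v')\in\mathbb F_\pi$, using each value $\lambda/\pi$ times.

Choose linearly independent monic irreducible polynomials $f_v$, for $v\in V$, of a common degree $d$ over $\mathbb F_\pi$. This is possible because the number of irreducible polynomials of degree $d$ tends to infinity. Let $U$ be the space of polynomials of degree at most $2d$, and let $U_v\subseteq U$ consist of the multiples of $f_v$. For $v\ne v'$, the space $U_v\cap U_{v'}$ is spanned by $f_vf_{v'}$. Counting dimensions gives $U_v+U_{v'}=U$.

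The clones of $v$ are the pairs $(v,\ell)$, where $\ell$ is a linear functional on $U_v$. For each table $T$ and each $v\in T$, choose a functional $\theta_{T,v}$ on $U_v$ such that, for $v'\in T\setminus\{v\}$,

$$
\theta_{T,v}(f_vf_{v'})=\begin{cases}c_T(v,v')&\text{if }v<v',\\0&\text{if }v'<v.\end{cases}
$$

It exists because these products are linearly independent. For each $T$ and each functional $\xi$ on $U$, form the table $\{(v,\xi|_{U_v}+\theta_{T,v}):v\in T\}$.

Consider clones $(v,\ell)$ and $(v',\ell')$ with $v<v'$ in $T$. They share such a table exactly if $\ell-\theta_{T,v}$ and $\ell'-\theta_{T,v'}$ agree on $U_v\cap U_{v'}$, and in that case $\xi$ is unique. The condition reads $\ell(f_vf_{v'})-\ell'(f_vf_{v'})=c_T(v,v')$. So the two clones meet $\lambda/\pi$ times in total.

Add each clone set $\lambda/\pi$ times. Every new table is unanimous or a copy of an old table, and every old table is copied. The induction hypothesis and the first claim finish the proof. ∎

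By Lemma 2, $s$ extends by scaling to nonzero nonnegative rational vectors, and (S3) remains valid for them. We also call nonnegative real vectors profiles, but assign signs only to rational ones. The schedule of all two-voter tables gives two facts:

$$
s(\alpha e_x+\beta e_y)=s(e_x+e_y)\quad\text{for rational }\alpha,\beta>0, \tag{1}
$$

$$
\text{the support of a positive profile contains a positive edge.} \tag{2}
$$

For an integer profile $b$, put $\varphi(b)=bb^{\mathsf T}-\operatorname{diag}(b)$. This matrix counts the ordered pairs of distinct voters according to their ballots.

**Lemma 3.** *Let $b_1,\dots,b_l$ be integer profiles with $s(b_i)\ge0$, at least one of them positive. Let $Z=\sum_i\lambda_i\varphi(b_i)$ with rational $\lambda_i>0$. If a rational profile $p$ of full support satisfies $Z_{xy}=p_xp_y$ for all $x\ne y$ and $Z_{xx}<p_x^2$ for all $x$, then $p$ is positive.*

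*Proof.* Discard the one-voter profiles, for which $\varphi=0$. Choose a large $N$ such that $Np$ is integral, $Np\ge b_i$ for all $i$, and $N^2Z_{xx}<\varphi(Np)_{xx}$ for all $x$. Spread the weight $N^2\lambda_i$ evenly over the sets of voters of $Np$ whose ballot counts are $b_i$.

By symmetry, the sets containing two given voters with ballots $x,y$ have total weight $N^2Z_{xy}/\varphi(Np)_{xy}$. This equals $1$ if $x\ne y$, and it is less than $1$ if $x=y$. Fill the deficits with unanimous two-voter tables, clear denominators, and apply Lemma 2. ∎

Put $\psi(p)=(p_xp_y)_{xy\in E}$. Let $K^+\subseteq\mathbb R^E$ be the closed convex cone generated by the vectors $\psi(p)$ with $s(p)\ge0$. Define $K^-$ in the same way from the profiles with $s(p)\le0$.

**Lemma 4.** *Let $p$ be a real profile of full support such that $\psi(p)$ is in the interior of $K^+$ or in the interior of $K^-$. Then all rational profiles near $p$ have the same nonzero sign.*

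*Proof.* We treat $K^+$. A convex set has the same interior as its closure. So there are $\delta>0$ and finitely many non-unanimous integer profiles $b_i$, with $s(b_i)\ge0$, such that the cone generated by the $\psi(b_i)$ contains the ball of radius $3\delta$ around $\psi(p)$. We include a positive profile among the $b_i$.

Each rational $z$ within $2\delta$ of $\psi(p)$ can be written as $\sum_i\lambda_i\psi(b_i)$ with rational $\lambda_i>0$. To see that the coefficients can be positive, first subtract a small multiple of $\sum_i\psi(b_i)$. The vectors $\psi(b_i)$ are nonnegative and nonzero, so the coefficients are bounded. Thus the diagonal entries of $\sum_i\lambda_i\varphi(b_i)$ are at most a constant $M$ that does not depend on $z$.

Take a ball of full-support profiles around $p$ whose image under $\psi$ lies within $\delta$ of $\psi(p)$. Let $r,r'$ be rational points of this ball with common denominator $D$, and put $r_t=(1-t)r+tr'$. We claim that some $c>0$ has the following property, where $i\ge0$ and $j\ge1$ are integers:

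$$
\text{if } t=i/j\in[0,1] \text{ and } s(r_t)\ge0,\ \text{ then } s(r_{t'})=1 \text{ for all rational } t'\in[0,1] \text{ with } |t'-t|\le c/j. \tag{3}
$$

Let $\eta>0$ bound all coordinates of $r$ and $r'$ from below. Choose a rational $\kappa\in(0,1)$ with $\kappa M<\eta/(2D)$, and put $\theta=\kappa/j$. The vector

$$
z=\psi(r_t)+\frac{\psi(r_{t'})-\psi(r_t)}{\theta}
$$

is within $O(c/\kappa)$ of $\psi(r_t)$, uniformly in $j$. For small $c$ it is therefore within $2\delta$ of $\psi(p)$. Write $z=\sum_l\lambda_l\psi(b_l)$ as above, and let

$$
Z=(1-\theta)\frac{\varphi(Dj\,r_t)}{(Dj)^2}+\theta\sum_l\lambda_l\varphi(b_l).
$$

The off-diagonal entries of $Z$ are those of $\psi(r_{t'})$. Its diagonal entries satisfy

$$
Z_{xx}\le (r_t)_x^2-\frac{\eta}{Dj}+\frac{\kappa M}{j}<(r_{t'})_x^2+O\!\left(\frac cj\right)-\frac{\eta}{2Dj}.
$$

For small $c$, again independent of $j$, Lemma 3 proves (3).

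Taking $t=t'=0$ shows that no rational point of the ball has sign zero. Now suppose that $r$ is positive and $r'$ is negative. Let $t^*$ be the infimum of the rational $t\in[0,1]$ for which $r_t$ is negative. By (3), we have $t^*>0$.

If $t^*$ is rational, then $r_{t^*}$ is not negative. Otherwise $nr_{t^*}+r$ would be negative for large $n$, and this profile is proportional to some $r_t$ with $t<t^*$. But then (3) at $t=t^*$ contradicts the definition of $t^*$.

If $t^*$ is irrational, its continued fraction gives fractions $i/j$ with $0<t^*-i/j<1/j^2$ and $j$ arbitrarily large. Once $1/j<c$, property (3) at $t=i/j$ gives the same contradiction. ∎

**Lemma 5.** *There is a segment $\Gamma$ of full-support profiles, with rational endpoints of signs $1$ and $-1$, such that $\psi(\Gamma)$ lies in the interior of $K^+\cup K^-$.*

*Proof.* By density, $\psi$ maps every real profile into $K^+\cup K^-$. Call a real profile $t$ *two-sided* if $\psi(t)\in K^+\cap K^-$. Both cones are closed, so every segment from a positive to a negative profile contains a two-sided profile.

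For $S\subseteq X$, let $E(S)$ be the set of edges inside $S$. Call a segment $\Gamma$ *good on $S$* if

- all its profiles have support exactly $S$,
- its endpoints are rational and have signs $1$ and $-1$, and
- $\psi(\Gamma)\subseteq O\subseteq K^+\cup K^-$ for some set $O$ that is open in $\mathbb R^{E(S)}$.

We need a good segment on $X$. On $S=\{x_1,x_2,x_3\}$ from (S4), take the endpoints $n(e_{x_1}+e_{x_2})+e_{x_3}$ and $n(e_{x_1}+e_{x_3})+e_{x_2}$ for a large $n$. Any three positive numbers are the pairwise products of three positive numbers. So we may take $O=\mathbb R_{>0}^{E(S)}$.

*Extension step.* Let $\Gamma$ be good on $S$, with endpoints $r,r'$, and let $S\subseteq S'$. Suppose that, for all $x\in S$ and $u\in S'\setminus S$, the ballot $x$ lies on a positive and on a negative edge inside $S\cup\{u\}$. We construct a good segment on $S'$.

Choose a rational $\delta>0$ with the following property. Any vectors $b^x\in\mathbb R^S$, for $x\in S$, with $\|b^x-e_x\|_1\le\delta$ form a basis in which every point of $\Gamma$ has positive coordinates. Such a $\delta$ exists by compactness. We now pick two kinds of two-sided profiles.

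1. Let $x\in S$ and $u\in S'\setminus S$. Take a positive edge $xy$ and a negative edge $xz$ inside $S\cup\{u\}$. By (1) and (S3), for large $n$ the profile $n(e_x+\delta e_y)+e_u$ is positive and $n(e_x+\delta e_z)+e_u$ is negative. Let $t^{xu}$ be a two-sided profile between them. Its $u$-coordinate is positive, and its restriction to $S$ is $nb^{xu}$ with $\|b^{xu}-e_x\|_1\le\delta$.
2. For each edge $uu'$ inside $S'\setminus S$, let $t^{uu'}$ be a two-sided profile between $nr+e_u+e_{u'}$ and $nr'+e_u+e_{u'}$, where $n$ is large.

The vectors $\psi(t^{uu'})$ and $\psi(t^{xu})$, together with the unit vectors of $\mathbb R^{E(S)}$, form a basis of $\mathbb R^{E(S')}$. Indeed, their matrix is block triangular. On the edges inside $S'\setminus S$, the vectors $\psi(t^{uu'})$ give the identity matrix. On the edges from a fixed $u$ to $S$, the vectors $\psi(t^{xu})$ are positive multiples of the basis vectors $b^{xu}$.

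Consequently, the set $O'$ of sums of a vector from $O$ and a strictly positive combination of all the $\psi(t^{uu'})$ and $\psi(t^{xu})$ is open in $\mathbb R^{E(S')}$. It lies in $K^+\cup K^-$, because the added vectors belong to both cones.

For $p\in\Gamma$, put $p^\varepsilon=p+\varepsilon\sum_{u\in S'\setminus S}e_u$, and expand $\psi(p^\varepsilon)$ in this basis. The coefficient of $\psi(t^{uu'})$ is $\varepsilon^2$. The coefficient of $\psi(t^{xu})$ is $\varepsilon c_{xu}(p)+O(\varepsilon^2)$, where $c_{xu}$ is continuous and positive on $\Gamma$. The component in $\mathbb R^{E(S)}$ is $\psi(p)+O(\varepsilon)$. All these estimates are uniform on $\Gamma$, so $\psi(p^\varepsilon)\in O'$ for small $\varepsilon$. For $\varepsilon=1/n$ with $n$ large, the endpoints keep their signs by (S3). This completes the extension step.

By (S4), the step applies from $\{x_1,x_2,x_3\}$ to $\{x_1,x_2,x_3,x_4\}$, and then from this set to $X$. ∎

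*Proof of Theorem 2.* Take $\Gamma$ from Lemma 5. The sign is not constant along $\Gamma$. By Lemma 4 and connectedness, there is $p^*\in\Gamma$ such that $z^*=\psi(p^*)$ is interior to neither cone. Hence there are nonzero linear functionals $q^+,q^-$ with

$$
q^+\ge0\text{ on }K^+,\qquad q^-\le0\text{ on }K^-,\qquad q^+(z^*)\le0\le q^-(z^*).
$$

Any two such functionals are positive multiples of each other. Otherwise some $d$ has $q^+(d)<0<q^-(d)$. Then $z^*+\varepsilon d$ lies in neither cone for every $\varepsilon>0$, contrary to Lemma 5. In particular, $q^+(z^*)=0$.

Put $q=q^+\circ\psi$, with coefficients $q(x,y)$ and $q(x,x)=0$. Then $s\ge0$ implies $q\ge0$, and $s\le0$ implies $q\le0$. To get $s=\operatorname{sign}q$, it remains to show that $q(p)=0$ implies $s(p)=0$.

Suppose that $p$ is positive and $q(p)=0$. Put $d_y=\sum_xq(x,y)p_x$. For each rational profile $r$ and all large $n$,

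$$
0\le q(np+r)=n\sum_yd_yr_y+q(r). \tag{4}
$$

Thus $d_y\ge0$ for all $y$. Since $\sum_yd_yp_y=2q(p)=0$, we have $d_y=0$ on the support of $p$. Now (4) gives $q(x,y)\ge0$ on all edges inside the support, and $q(p)=0$ makes these coefficients zero. Call an edge *degenerate* if its sign is nonzero and its coefficient is zero. By (2), there is a degenerate positive edge.

Let $xy$ be any such edge. By (1), we may apply (4) to $p=Ne_x+e_y$. This gives $Nq(x,z)+q(y,z)\ge0$ for all $N$ and $z$, so $q(x,\cdot)\ge0$. By (S4), there is a negative edge $xz$, which must then be degenerate. The mirror argument gives $q(x,\cdot)\le0$.

Hence the coefficients vanish on all edges that touch a degenerate edge of either sign. In particular, they vanish on all edges at $x$, $y$, and $z$. For each rational profile $r$ and all large $n$, we obtain

$$
q(r)=q(n(e_x+e_y)+r)\ge0,\qquad q(r)=q(n(e_x+e_z)+r)\le0.
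$$

So $q=0$, a contradiction. The case of a negative $p$ is symmetric.

Finally, any other representing form defines a nonzero functional that is nonnegative on $K^+$ and nonpositive on $K^-$. Depending on its value at $z^*$, it can serve as $q^+$ or as $q^-$. It is therefore a positive multiple of the functional found above. ∎

### A.2 Proof of Theorem 1 and Corollary 1

A conflict scoring rule is clearly anonymous, neutral, and conflict consistent. Its scores add up over the tables of a schedule, which gives pairwise reinforcement. A score in $nP+Q$ is $n^2$ times the score in $P$, plus $O(n)$, which gives continuity.

Conversely, let a rule satisfy the five axioms. For distinct committees $A,B$, let $s(p)$ be $1$, $0$, or $-1$ according as $A$ is above, tied with, or below $B$. By Lemma 1, (F1), and (F2), Theorem 2 applies. Let $q_{AB}$ be the resulting form, scaled so that its coefficient vector has Euclidean norm one. By uniqueness and neutrality,

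$$
q_{BA}=-q_{AB},\qquad q_{\sigma A,\sigma B}(\sigma x,\sigma y)=q_{AB}(x,y).
$$

For linear forms, Gilboa and Schmeidler (2003) derive three-term identities from transitivity and a diversity assumption. The next lemma is a quadratic counterpart. Call committees $A_1,A_2,A_3$ *independent* if there are eight rankings, indexed by the cube $\{0,1\}^3$, such that two of them disagree on $A_i$ exactly if their $i$-th indices differ.

**Lemma 6.** *If $A_1,A_2,A_3$ are independent, then $\nu_1q_{A_2A_3}+\nu_2q_{A_3A_1}+\nu_3q_{A_1A_2}=0$ for some $\nu_1,\nu_2,\nu_3>0$.*

*Proof.* Let $Q=(q_{A_2A_3},q_{A_3A_1},q_{A_1A_2})$. Call a vector of $\mathbb R^3$ *forbidden* if its coordinates are all positive or all negative. By transitivity and density, $Q(p)$ is never forbidden for a real profile $p$. For each ranking $x$, we have $Q(Me_x+r)/M\to\sum_yr_yQ(x,y)$ as $M\to\infty$. So the cone $K_x$ generated by the vectors $Q(x,y)$, for $y\in X$, contains no forbidden vector.

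Let $x$ be a corner of the cube, with neighbors $x_1,x_2,x_3$. The vectors $Q(x,x_i)$ have sign patterns $(0,-,+)$, $(+,0,-)$, and $(-,+,0)$. Their projections to the first two coordinates positively span $\mathbb R^2$. So some strictly positive combination of them has the form $(0,0,c)$. Here $c=0$, since otherwise a small change of the coefficients gives a forbidden vector.

The three vectors therefore positively span a plane. By their sign patterns, this plane has a normal $\nu(x)$ with positive coordinates. A vector of $K_x$ off the plane would make $K_x$ contain a half-space, and hence a forbidden vector. Thus

$$
\nu(x)\cdot Q(x,y)=0\quad\text{for all }y\in X. \tag{5}
$$

Next we show that the eight normals are proportional. Fix the third index, and scale the four normals on that face so that $\nu_3=1$. By (5), changing the first index preserves $\nu_2$, and changing the second index preserves $\nu_1$. For $i=1,2$, let $\Delta_i$ be the change of $\nu_i$ when the $i$-th index goes from $0$ to $1$.

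On both diagonals of the face, the first coordinate of $Q(x,y)$ is positive and the second is negative. Apply (5) at both ends of a diagonal and subtract. One diagonal gives $\Delta_1=c\Delta_2$ and the other gives $\Delta_1=-c'\Delta_2$, with $c,c'>0$. So $\Delta_1=\Delta_2=0$. The other faces are symmetric, and hence one vector $\nu$ satisfies (5) at all corners.

Finally, suppose that $f=\nu\cdot Q(y,y')\ne0$ for rankings $y,y'$ outside the cube. Consider

$$
p=Me_x+c_1e_{x_1}+c_2e_{x_2}+c_3e_{x_3}+e_y+e_{y'}.
$$

By (5), we have $\nu\cdot Q(p)=f$. The first two coordinates of $Q(p)/M$ are polynomials in $c_1,c_2,c_3$, and $1/M$. At $1/M=0$, they define an affine surjection $\mathbb R^3\to\mathbb R^2$ that vanishes at a point with positive coordinates.

Fix a large $M$. By the implicit function theorem, for every sufficiently small $|\eta|$ there are positive $c_i$ for which the first two coordinates of $Q(p)$ equal $\eta$. Take $\eta$ small and of the same sign as $f$. Then the third coordinate also has this sign, so $Q(p)$ is forbidden. This contradiction shows that $\nu\cdot Q=0$. ∎

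Call two committees *adjacent* if they differ by exchanging one candidate. A shortest path from $A$ to $B$ then has length $\#(A\setminus B)$. We write $A-a+b$ for $(A\setminus\{a\})\cup\{b\}$, and $D+ab$ for $D\cup\{a,b\}$.

**Shortest paths.** We claim that, for every shortest path $A=W_0,\dots,W_j=B$ with $j\ge1$,

$$
\sum_{i=1}^jq_{W_{i-1}W_i}=c_j\,q_{AB}, \tag{6}
$$

where $c_j>0$ depends only on $j$. We denote this sum by $S(A,B)$ and put $S(A,A)=0$.

We use induction on $j$, the case $j=1$ being trivial. Let $j\ge2$ and $W=W_1=A-a+b$. Choose $a'\in A\setminus B$ and $b'\in B\setminus A$ with $a'\ne a$ and $b'\ne b$. The committees $A,W,B$ meet $\{a,a',b,b'\}$ in $\{a,a'\}$, $\{a',b\}$, and $\{b,b'\}$. These pairs form a path, so they can be oriented in all eight ways by rankings of the four candidates. Appending the other candidates in a fixed order shows that $A,W,B$ are independent. By Lemma 6 and induction,

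$$
q_{AB}=\alpha\,q_{AW}+\beta\,S(W,B)\quad\text{for some }\alpha,\beta>0.
$$

Let $\sigma$ be an involution that exchanges $A$ and $B$, with $a\leftrightarrow b'$ and $a'\leftrightarrow b$. Put $W'=\sigma W=B-b'+a'$. Applying $\sigma$ gives

$$
q_{BA}=\alpha\,q_{BW'}+\beta\,S(W',A).
$$

The committee $W'$ lies on a shortest path from $W$ to $B$, and $W$ lies on one from $W'$ to $A$. So $S(W,B)=S(W,W')+q_{W'B}$ and $S(W',A)=-S(W,W')+q_{WA}$. Adding the two displayed identities yields

$$
0=(\alpha-\beta)(q_{AW}+q_{BW'}).
$$

Take two rankings that differ by an adjacent swap of $a$ and $a'$. They disagree on $A$, but on none of $W,B,W'$. So the second factor is nonzero, and $\alpha=\beta$. This proves (6) with the constant $1/\alpha$. Any two shortest paths of length $j$ are related by a permutation of the candidates, so the constant depends only on $j$.

**Triangles.** Three distinct committees $A=D+a$, $B=D+b$, and $W=D+c$ are independent, since each of $a,b,c$ can be put above or below the nonempty set $D$. Add the identity of Lemma 6 to its two images under the cycle $(a\,b\,c)$. This gives

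$$
q_{AB}=q_{AW}+q_{WB}. \tag{7}
$$

The same identity holds for $D+ab$, $D+ac$, and $D+bc$, where $\#D=k-2$. Since $m\ge k+2$, there is a candidate $d\notin D+abc$. We omit $D$ from the notation. By (6),

$$
q_{ab,bc}+q_{bc,cd}=q_{ab,ac}+q_{ac,cd}.
$$

By the case already proved, $q_{bc,cd}=q_{bc,ac}+q_{ac,cd}$. Substitution gives $q_{ab,ac}=q_{ab,bc}+q_{bc,ac}$.

**Scores.** Fix a committee $W^*$ and put $h_A=S(A,W^*)$. We check that $h_A-h_B=q_{AB}$ for adjacent committees $A=D+a$ and $B=D+b$. If exactly one of $a,b$ is in $W^*$, this holds by definition. Otherwise we choose a committee $W$ as follows.

- If neither is in $W^*$, take $W=D+c$ with $c\in W^*\setminus D$.
- If both are in $W^*$, take $W=D-d+ab$ with $d\in D\setminus W^*$.

In both cases $W$ is adjacent to $A$ and $B$ and is one step closer to $W^*$. Thus $h_A-h_B=q_{AW}-q_{BW}=q_{AB}$ by (7).

By (6), $h_A-h_B$ is now a positive multiple of $q_{AB}$ for all distinct $A,B$. So the forms $h_A$ represent the rule.

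For each edge $xy$, we may add one constant to all the coefficients $h_A(x,y)$ without changing the rule. Choose it so that their minimum is $0$ if $x$ and $y$ agree on some committee, and $1$ otherwise. Put $h_A(x,x)=0$. Condition 1 of Definition 3 follows from conflict consistency and Lemma 1. Condition 2 holds because the differences $h_A-h_B$ and this normalization are invariant under permutations. This proves Theorem 1. ∎

For Corollary 1, fact (F1) holds because we can swap $a$ with a candidate other than $b$. Hence Lemma 1 holds as well. Fact (F2) and the independence of any three candidates follow by placing $a$ in position $1$ or $2$, placing $b$ in position $3$ or $4$, and placing $c$ in position $5$ or $6$. So Theorem 2 and Lemma 6 apply, and cyclic symmetry gives (7) for all triples. Fix $a^*$, put $h_{a^*}=0$ and $h_a=q_{aa^*}$ for $a\ne a^*$, and normalize as above. The converse direction is unchanged. ∎

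### A.3 Proof of Theorems 3 and 4

Let $k=2$ and $m\ge5$, and fix disjoint pairs $A=\{a,b\}$ and $B=\{c,d\}$. The *type* of a ranking $x$ is $(x(ab),x(cd))$.

All types $(\pm i,\pm1)$ and $(\pm1,\pm i)$ with $1\le i\le m-1$ occur. Indeed, put one pair in positions $1$ and $i+1$. At least three positions remain, and they form at most two intervals. So two of them are adjacent.

For $p\in\mathbb R^X$, define $\mu_A^+(p),\mu_A^-(p)\in\mathbb R^{m-1}$ by

$$
\mu_A^\pm(p)_i=\sum_{x:\,x(ab)=\pm i}p_x .
$$

Put $\mu_A=(\mu_A^+,\mu_A^-)$, and define $\mu_B$ in the same way.

**Lemma 7.** *A conflict scoring rule that satisfies matching domination or balance preference is Max-$g$ for some $g$.*

*Proof.* Let $q(x,y)=h_A(x,y)-h_B(x,y)$, and extend $q$ to a symmetric bilinear form on $\mathbb R^X$. We first show that

$$
q(p,p)=0\quad\text{for all }p\in L=\{p\in\mathbb R^X:\mu_A(p)=\mu_B(p)\}. \tag{8}
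$$

Let $p\in L$ be an integer profile of full support with $\sum_xp_x\,x(ab)>0$. Add one voter to $np$.

- Under matching domination, a voter of type $(2,1)$ gives $A\succ B$, and a voter of type $(1,2)$ gives $B\succ A$.
- Under balance preference, the types $(-1,1)$ and $(1,-1)$ have these two effects.

Dividing the score difference by $n^2$ and letting $n$ grow, we get $q(p,p)=0$. The rational subspace $L$ contains the all-ones vector, as well as $e_x$ for each $x$ of type $(1,1)$. So the positive multiples of the profiles just considered are dense in a nonempty open subset of $L$. This proves (8).

Let $\rho=(a\,b)$ and $\tau=(c\,d)$. Both preserve $q$. Let $F$ be the set of rankings with $a\succ b$ and $c\succ d$, and note that $q$ vanishes on $F\times F$. For $z\in\mathbb R^F$ and signs $\varepsilon,\delta$, put

$$
z^{\varepsilon\delta}=z+\varepsilon\rho z+\delta\tau z+\varepsilon\delta\rho\tau z .
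$$

This is an eigenvector of $\rho$ and $\tau$ with eigenvalues $\varepsilon$ and $\delta$. Hence vectors with different sign patterns are orthogonal with respect to $q$. Writing $\alpha(z)=q(z,\rho z)$, $\beta(z)=q(z,\tau z)$, and $\gamma(z)=q(z,\rho\tau z)$, we have

$$
q(z^{\varepsilon\delta},z^{\varepsilon\delta})=4\bigl(\varepsilon\alpha(z)+\delta\beta(z)+\varepsilon\delta\gamma(z)\bigr).
$$

Both $\mu_A$ and $\mu_B$ vanish at $z^{--}$, so (8) gives $\gamma=\alpha+\beta$. Next, for $z,w\in\mathbb R^F$, the vector $p=z^{-+}+w^{+-}$ satisfies

$$
\mu_A^\pm(p)=\pm2\mu_A^+(z),\qquad \mu_B^\pm(p)=\pm2\mu_B^+(w), \tag{9}
$$

and $q(p,p)=-8\alpha(z)-8\beta(w)$. By (8), we get $\alpha(z)=-\beta(w)$ whenever $\mu_A^+(z)=\mu_B^+(w)$.

Both $\mu_A^+$ and $\mu_B^+$ map $\mathbb R^F$ onto $\mathbb R^{m-1}$. So there is a quadratic form $G(o)=\sum_{i,j}g(i,j)o_io_j$, with $g$ symmetric, such that $\alpha=G\circ\mu_A^+$ and $\beta=-G\circ\mu_B^+$. The bilinear forms defining $\alpha,\beta,\gamma$ are symmetric. Hence, for $x,y\in F$,

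$$
q(x,\rho y)=g(x(ab),y(ab)),\qquad q(x,\tau y)=-g(x(cd),y(cd)),\qquad q(x,\rho\tau y)=q(x,\rho y)+q(x,\tau y).
$$

The first identity shows that $g>0$, since $x$ and $\rho y$ disagree on $A$ but not on $B$.

Let $h^g$ be the scoring function of Max-$g$. By invariance under $\rho$ and $\tau$, we have shown that $h_A-h_B=h_A^g-h_B^g$ on all of $X\times X$. By neutrality, this holds for all disjoint pairs $A,B$, with the same $g$. For $m\ge5$, any two overlapping pairs are both disjoint from some third pair. So $h_W-h_W^g$ does not depend on $W$, and the two rules coincide. ∎

*Proof of Theorem 3.* Let $g$ be strictly increasing in each argument. The bijection of Definition 4 matches the pairs of voters who disagree on the dominating pair with those who disagree on the dominated pair. Each contribution to the first score is at least the matched contribution to the second, and at least one is larger. So Max-$g$ satisfies matching domination.

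Conversely, by Theorem 1 and Lemma 7, the rule is Max-$g$ for some $g$. For $1\le i\le m-2$ and $1\le j\le m-1$, take four voters of types $(-j,1)$, $(1,-j)$, $(i+1,1)$, and $(1,i)$. Then $A$ dominates $B$. The difference of their scores is $g(i+1,j)-g(i,j)$, which must therefore be positive. ∎

*Proof of Theorem 4.* MaxNash is a conflict scoring rule. It satisfies balance preference because

$$
4D_{ab}D_{ba}=\Bigl(\sum_v|v(ab)|\Bigr)^2-\Bigl(\sum_vv(ab)\Bigr)^2,
$$

an identity already used by Delemazure et al. (2024).

Conversely, by Theorem 1 and Lemma 7, the rule is Max-$g$ for some $g$. With $G$ as above, the score of $A$ is

$$
\tfrac14\bigl(G(\mu_A^++\mu_A^-)-G(\mu_A^+-\mu_A^-)\bigr),
$$

and likewise for $B$. Let $o,o'\in\mathbb Q^{m-1}$, and choose rational $z,w\in\mathbb R^F$ with $\mu_A^+(z)=o$ and $\mu_B^+(w)=o'$. Add a large integer multiple of the all-ones vector to $z^{-+}+w^{+-}$ to obtain a rational profile. By (9), this profile has

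$$
\mu_A^++\mu_A^-=\mu_B^++\mu_B^-,\qquad \mu_A^+-\mu_A^-=4o,\qquad \mu_B^+-\mu_B^-=4o'.
$$

Put $\ell(o)=\sum_ii\,o_i$. After clearing denominators, balance preference gives

$$
|\ell(o)|<|\ell(o')|\ \Longrightarrow\ G(o)<G(o').
$$

Let $\ell(o)\ne0$. Compare $o$ with the vectors $(t,0,\dots,0)$, as the rational number $t$ tends to $|\ell(o)|$ from above and from below. We obtain $G(o)=g(1,1)\,\ell(o)^2$. By density this holds for all $o$, so $g(i,j)=g(1,1)\,ij$. The rule is MaxNash. ∎
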